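# Bregman versus Metric Projections: Optimal Rates of Parallel Methods for Multiple-sets Split Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast multiple-sets split feasibility problems in $L_p$ can be solved when the sets are accessed only through Bregman projections, or only through metric projections. Let $1<p<\infty$ and $1/p+1/q=1$, let the space be separable and infinite dimensional, and suppose that a solution of norm at most $R$ exists. The best worst-case residual after $N$ parallel rounds has order $RN^{-1/2-1/\max\{p,2\}}$ for Bregman projections and $RN^{-1/2-1/\max\{q,2\}}$ for metric projections. So, of the two, only metric projections give the Hilbert space rate $1/N$ when $p>2$, and only Bregman projections give it when $p<2$. The upper bounds are attained by one explicit parallel method. With resolvents in place of projections, it also applies to multiple-sets split equilibrium problems with monotone bifunctions. The lower bounds hold for randomized methods with any bounded number of projections per round, and for every fixed supercoercive Bregman kernel that is bounded and uniformly convex on bounded sets. They extend, with exponents given by cotype, to all separable, infinite dimensional, uniformly convex and uniformly smooth Banach spaces.

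*2020 Mathematics Subject Classification.* 65K10, 90C25, 90C60, 47J25, 46B07.

*Key words and phrases.* Bregman projection, metric projection, multiple-sets split feasibility problem, multiple-sets split equilibrium problem, parallel method, oracle complexity.

## 1. Introduction

Let $C_1,\dots,C_r$ and $Q_1,\dots,Q_s$ be nonempty closed convex subsets of real Banach spaces $E_1$ and $E_2$, respectively, and let $A\colon E_1\to E_2$ be linear with $\|A\|\le1$. Given bifunctions $f_i\colon C_i\times C_i\to\mathbb R$ and $g_j\colon Q_j\times Q_j\to\mathbb R$, the multiple-sets split equilibrium problem (MSSEP) [19] asks for $x^*\in\bigcap_iC_i$ with $Ax^*\in\bigcap_jQ_j$ such that, for all $i$ and $j$,
$$f_i(x^*,u)\ge0\quad\forall\,u\in C_i,\qquad g_j(Ax^*,u)\ge0\quad\forall\,u\in Q_j.$$
When the bifunctions vanish, this is the multiple-sets split feasibility problem (MSSFP) [5]. In $L_p$ spaces we measure its residual by
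$$\operatorname{res}(x)=\Big(\frac1r\sum_{i=1}^r\operatorname{dist}(x,C_i)^p+\frac1s\sum_{j=1}^s\operatorname{dist}(Ax,Q_j)^p\Big)^{1/p}.$$

Outside Hilbert spaces, a projection method must choose its projection. The metric projection returns the nearest point. Bregman projections, which include Alber's generalized projection [2], minimize a Bregman distance and have better descent properties. Schöpfer, Schuster and Louis [24] combine the two kinds.

Moradlou, Jouymandi and Akhavan Ghassabzade [22] study (MSSEP) in $p$-uniformly convex and uniformly smooth spaces. They single out the use of Bregman projections as a feature of their parallel extragradient methods, and they compare speeds numerically. When the bifunctions vanish, their extragradient steps are Bregman projections onto the individual sets. This raises a basic question: *does the choice of projection limit the speed of every method built on it, and if so, which projection is better?*

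We count rounds of projections onto the individual sets. We do not allow projections onto subsets of $\bigcap_iC_i\cap A^{-1}(\bigcap_jQ_j)$, such as Step 6 of [22, Algorithm 3.3], since one such projection already solves (MSSFP).

In Hilbert spaces, an accelerated gradient method applied to the sum of the squared distances gives a residual $O(1/N)$. In $L_p$ with $p>2$, the same approach gives $O(N^{-1/2-1/p})$ [23], and the underlying minimization exponent is optimal for general smooth convex functions [14]. For bilinear games on explicitly known sets, see [17, 18, 25]. Those works count products with the matrix, while here the information about the sets is limited.

In this paper, we answer the question for $L_p$. Put
$$\alpha_B=\frac12+\frac1{\max\{p,2\}},\qquad \alpha_M=\frac12+\frac1{\max\{q,2\}},\qquad \frac1p+\frac1q=1.\tag{1.1}$$
In separable infinite dimensional $L_p$, for problems with a solution of norm at most $R$, the optimal residual has order $RN^{-\alpha_B}$ with Bregman projections and $RN^{-\alpha_M}$ with metric projections (Corollary 4.5). For $R=1$ the orders are as follows.

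| | $1<p<2$ | $p=2$ | $2<p<\infty$ |
|---|---|---|---|
| Bregman projections | $N^{-1}$ | $N^{-1}$ | $N^{-1/2-1/p}$ |
| Metric projections | $N^{-1/2-1/q}$ | $N^{-1}$ | $N^{-1}$ |

For $p>2$, Bregman projections are therefore polynomially slower than metric projections. This is not repaired by another admissible kernel, by randomization, or by more parallel projections. For $p<2$ the roles are reversed.

The two slower upper bounds are of the order expected from classical acceleration. Our contributions are the matching lower bounds for all admissible kernels (Theorem 4.4), and the rate $1/N$ with *unmodified* projections in the other cases (Theorem 3.5).

We use several earlier ideas. Our method queries each set at a primal-dual pair, as in projective splitting [7, 10], and it extrapolates as in [6]. Lemma 3.3 is a variant of the pathwise Doob and Burkholder–Davis–Gundy inequalities [1, 3]. Martingale inequalities were turned into online algorithms in [11]. The lower bounds use hidden random frames [8, 26] and the simplex example for conditional gradient methods [16]. A fixed point theorem of Giordano and Pestov [12] lets us pass from the norm to an arbitrary kernel.

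## 2. Preliminaries

Throughout, $1<p<\infty$, $q=p/(p-1)$, and all measures are $\sigma$-finite. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $p$, unless stated otherwise.

For a number or a function $x$, put $J_px=|x|^{p-2}x$. Then $J_p\colon L_p\to L_q$ is the duality mapping, and its inverse is $J_q$. The Bregman distance is
$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle y,J_px\rangle+\tfrac1p\|y\|^p.$$
The Bregman and metric projections onto a nonempty closed convex set $C$ are
$$\Pi_Cx=\arg\min_{y\in C}\Delta_p(x,y),\qquad P_Cx=\arg\min_{y\in C}\|x-y\|.$$

We consider bifunctions $f\colon C\times C\to\mathbb R$ with the following properties.

(A1) $f(x,x)=0$ for all $x\in C$.

(A2) $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

(A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$ for all $x,y,z\in C$.

(A4) $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

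It is a standard consequence of the existence theorem of Blum and Oettli [4] that, for each $x\in L_p$, each of the problems
$$f(c,u)+\langle u-c,J_pc-J_px\rangle\ge0\quad\forall\,u\in C,$$
$$f(c,u)+\langle u-c,J_p(c-x)\rangle\ge0\quad\forall\,u\in C$$
has a unique solution $c\in C$. These solutions are the Bregman resolvent $B_fx$ and the metric resolvent $M_fx$. For $f=0$ they are $\Pi_Cx$ and $P_Cx$.

For real $a,d$ put $\omega_p(a;d)=(|a|+|d|)^{p-2}d^2$, with $\omega_p(a;0)=0$. We use the elementary estimates (see [9])
$$\big(J_p(a+d)-J_pa\big)d\asymp\tfrac1p|a+d|^p-\tfrac1p|a|^p-(J_pa)d\asymp\omega_p(a;d).\tag{2.1}$$
The first part of the next lemma is a form of the shifted Young inequality from [9].

**Lemma 2.1.** (i) *Let $a,e,d,d'\in\mathbb R$ and $\zeta=J_p(a+e)-J_pa$. Then*
$$|\zeta d|+|ed'|-e\zeta\lesssim\omega_p(a;d)+\omega_q(J_pa;d').$$

(ii) *Let $m=\max_{t\le N}|a_t|$ and $S=(\sum_{t=1}^Nd_t^2)^{1/2}$. Then $\sum_{t=1}^N\omega_p(a_t;d_t)$ is at most $(m+S)^p$ if $p\ge2$, and at most $N^{1-p/2}S^p$ if $p\le2$.*

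*Proof.* (i) The function $\psi(t)=(|a|+t)^{p-2}t$ is increasing, $\psi(2t)\lesssim\psi(t)$, and $|\zeta|\asymp\psi(|e|)$. If $|d|\le|e|/2$, then $|\zeta d|\le e\zeta/2$. Otherwise $|\zeta d|\lesssim\psi(2|d|)|d|\lesssim\omega_p(a;d)$. Hence $|\zeta d|-e\zeta/2\lesssim\omega_p(a;d)$.

Since $e=J_q(J_pa+\zeta)-J_q(J_pa)$, the same argument gives $|ed'|-e\zeta/2\lesssim\omega_q(J_pa;d')$. Add the two estimates.

(ii) For $p\ge2$ the sum is at most $(m+S)^{p-2}S^2$. For $p\le2$ use $\omega_p(a;d)\le|d|^p$ and Hölder's inequality. □

**Lemma 2.2** (Marcinkiewicz–Zygmund [20]). *If $A\colon L_p(\mu_1)\to L_p(\mu_2)$ is bounded and linear, then every finite sequence $(d_t)$ satisfies*
$$\Big\|\Big(\sum_t|Ad_t|^2\Big)^{1/2}\Big\|_p\le\|A\|\,\Big\|\Big(\sum_t|d_t|^2\Big)^{1/2}\Big\|_p.$$

For an infinite dimensional Banach space $X$, let $\kappa(X)\ge2$ be the infimum of the numbers $\kappa$ such that $X$ has cotype $\kappa$. It is finite if $X$ is uniformly convex, and $\kappa(L_p)=\max\{p,2\}$.

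**Lemma 2.3** (Maurey–Pisier [21]; see [15] for ultrapowers). *If $\kappa=\kappa(X)<\infty$, then $\ell_\kappa$ is finitely representable in $X$. Consequently, $L_\kappa[0,1]$ embeds linearly and isometrically into an ultrapower of $X$.*

**Lemma 2.4** (Giordano–Pestov [12]; Gromov–Milman [13] for $\kappa=2$). *Let $1\le\kappa<\infty$. Give the group of surjective linear isometries of $L_\kappa[0,1]$ the strong operator topology. Then every continuous action of this group on a nonempty compact Hausdorff space has a fixed point.*

## 3. Parallel projection methods

In this section $E_1=L_p(\mu_1)$, $E_2=L_p(\mu_2)$, $\|A\|\le1$, and all $f_i$ and $g_j$ satisfy (A1)–(A4).

The auxiliary variables of our method are updated by a pointwise rule that does not involve the sets. For a sequence $z_0=0,z_1,\dots,z_T$ in $L_p$, put
$$m_t=\max_{k\le t}|z_k|,\qquad S_t=\Big(\sum_{k=1}^t|z_k-z_{k-1}|^2\Big)^{1/2},$$
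$$\Theta_p(z)=\int\Big(m_T^p+S_T^p+\sum_{t=1}^T\omega_p(z_{t-1};z_t-z_{t-1})\Big).$$
Let $\beta_t=S_{t-1}^{p-2}$ if $p>2$, with $S_{-1}=S_0=0$, and let $\beta_t=0$ if $p\le2$.

**Definition 3.1.** The sequence $(z_t)$ in $L_p$ is *driven* by the inputs $\ell_1,\ell_2,\ldots\in L_q$ if $z_0=0$ and, almost everywhere,
$$-(\ell_1+\dots+\ell_t)\in J_pz_t+\operatorname{Sgn}(z_t)\max\{|z_t|,m_{t-1}\}^{p-1}+\beta_tz_t.\tag{3.1}$$
Here $\operatorname{Sgn}$ is the subdifferential of $|\cdot|$. Driven sequences in $L_q$ are defined by exchanging $p$ and $q$.

As a function of the number $z_t$, the right side of (3.1) is strictly increasing and onto $\mathbb R$. So $z_t$ is uniquely determined and measurable. It lies in $L_p$ because $|z_t|^{p-1}\le|\ell_1+\dots+\ell_t|$.

Fix the number $N$ of rounds and one of two modes, Bregman or metric. Let $\alpha$ be $\alpha_B$ or $\alpha_M$ accordingly, and put $\Lambda=N^{1-\alpha}\ge1$. The *reply* of a bifunction $f$ on $C$ to a pair $(x,y)\in L_p\times L_q$ is the pair $(c,\nu)$ given by
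$$\begin{aligned}
\text{Bregman mode:}\quad&c=B_{(N/\Lambda)f}\,J_q(J_px+y/\Lambda),&&\nu=y+\Lambda(J_px-J_pc);\\
\text{metric mode:}\quad&c=M_{N\Lambda^{p-1}f}\,(x+\Lambda J_qy),&&\nu=J_p\big(J_qy+(x-c)/\Lambda\big).
\end{aligned}\tag{3.2}$$
For $f=0$, a reply costs exactly one ordinary projection. In both modes, the definition of the resolvent gives
$$Nf(c,u)\ge\langle u-c,\nu\rangle\qquad\forall\,u\in C.\tag{3.3}$$

We write $\operatorname{av}_i=\frac1r\sum_i$ and $\operatorname{av}_j=\frac1s\sum_j$.

**Algorithm 3.2** (Parallel Projection Method).

**Step 0:** Put $\lambda=\lambda_p/\Lambda$, where $\lambda_p>0$ depends only on $p$. The method maintains driven sequences $x_t\in E_1$, $v_t\in E_2$, $y_t^i\in E_1^*$ and $w_t^j,\eta_t\in E_2^*$. All quantities with index $t\le0$ are zero. Set $t=1$.

**Step 1:** Compute $y_t^i$, $w_t^j$ and $\eta_t$ from the respective inputs
$$-\lambda e_{t-1}^i,\qquad-\lambda\tilde e_{t-1}^j,\qquad-\lambda(2b_{t-1}-b_{t-2}).$$

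**Step 2:** Compute $x_t$ and $v_t$ from the respective inputs
$$\lambda\big(\operatorname{av}_i(y_t^i+\zeta_{t-1}^i)+A^*\eta_t\big),\qquad\lambda\big(\operatorname{av}_j(w_t^j+\tilde\zeta_{t-1}^j)-\eta_t\big).$$

**Step 3:** In parallel, compute the reply $(c_t^i,\nu_t^i)$ of $f_i$ to $(x_t,y_t^i)$ and the reply $(\tilde c_t^j,\tilde\nu_t^j)$ of $g_j$ to $(v_t,w_t^j)$.

**Step 4:** Put $b_t=Ax_t-v_t$ and
$$e_t^i=x_t-c_t^i,\quad\zeta_t^i=\nu_t^i-y_t^i,\quad\tilde e_t^j=v_t-\tilde c_t^j,\quad\tilde\zeta_t^j=\tilde\nu_t^j-w_t^j.$$

**Step 5:** If $t<N$, increase $t$ by one and return to Step 1. Otherwise, output the means $\bar x$, $\bar c^i$ and $\bar d^j$ of $x_t$, $c_t^i$ and $\tilde c_t^j$ over $1\le t\le N$.

Each round uses one resolvent for each set, one product with $A$ and one with $A^*$. No bound on the norm of a solution is needed.

**Lemma 3.3.** *There are $k_0,K_0>0$, depending only on $p$, such that every sequence $z_0,\dots,z_T$ driven by $\ell_1,\dots,\ell_T$ satisfies*
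$$\sum_{t=1}^T\langle z_t-u,\ell_t\rangle+k_0\Theta_p(z)\le K_0\|u\|^p\qquad\forall\,u\in L_p.$$

*Proof.* We argue pointwise. Put $d_t=z_t-z_{t-1}$, $d_0=0$, $\xi_t=-(\ell_1+\dots+\ell_t)$ and
$$h_t(z)=\tfrac1p|z|^p+m_t^{p-1}|z|+\tfrac12\beta_tz^2.$$
By (3.1), $\xi_t\in\partial h_t(z_t)$ for all $t\ge0$. Define
$$D_t=h_{t-1}(z_t)-h_{t-1}(z_{t-1})-\xi_{t-1}d_t,\qquad G_t=h_t(z_t)-h_{t-1}(z_t),$$
and $X=\sum_{t=1}^T(D_t+G_t)$. Summation by parts gives
$$\begin{aligned}\sum_{t=1}^T\ell_t(z_t-u)&=\xi_T(u-z_T)+\sum_{t=1}^T\xi_{t-1}d_t\\&=\xi_T(u-z_T)+h_T(z_T)-X\le h_T(u)-X.\end{aligned}\tag{3.4}$$

By (2.1), $D_t\gtrsim\omega_p(z_{t-1};d_t)+\beta_{t-1}d_t^2$. The weights $\beta_t$ are nondecreasing, and $|z_t|=m_t$ whenever $m_t>m_{t-1}$. Hence
$$G_t\ge(m_t^{p-1}-m_{t-1}^{p-1})m_t\ge\tfrac1q(m_t^p-m_{t-1}^p).$$
It follows that
$$X\gtrsim m_T^p+\sum_t\omega_p(z_{t-1};d_t)+\sum_t\beta_{t-1}d_t^2.$$

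We claim that also $S_T^p\lesssim X$. We may assume $m_T>0$. If $p\le2$, then $|z_{t-1}|+|d_t|\le3m_T$, and so
$$S_T^p\le m_T^p+m_T^{p-2}S_T^2\lesssim X.$$
If $p>2$, then $|d_t|^p\le\omega_p(z_{t-1};d_t)$, and so
$$\begin{aligned}S_T^p\le\frac p2\sum_tS_t^{p-2}d_t^2&\lesssim\sum_t\big(S_{t-2}^{p-2}+|d_{t-1}|^{p-2}+|d_t|^{p-2}\big)d_t^2\\&\lesssim\sum_t\beta_{t-1}d_t^2+\sum_t|d_t|^p\lesssim X.\end{aligned}$$

Young's inequality now gives $h_T(u)\le X/2+K_0|u|^p$. Insert this into (3.4) and integrate. □

The next lemma is where the two kinds of projection behave differently.

**Lemma 3.4.** *Let $(x_t)_{t=0}^{N+1}$ in $L_p$ and $(y_t)_{t=0}^{N+1}$ in $L_q$ start at zero. Let $(c_t,\nu_t)$ be the reply to $(x_t,y_t)$, and put $e_t=x_t-c_t$ and $\zeta_t=\nu_t-y_t$. Then*
$$\sum_{t=1}^N\big(\langle e_t,y_{t+1}-y_t\rangle-\langle x_{t+1}-x_t,\zeta_t\rangle-\langle e_t,\zeta_t\rangle\big)\lesssim\Lambda\big(\Theta_p(x)+\Theta_q(y)\big).$$

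*Proof.* Write $\dot x_t=x_{t+1}-x_t$ and $\dot y_t=y_{t+1}-y_t$, and call the left side $L$.

*Bregman mode.* Here $-\zeta_t/\Lambda=J_p(x_t-e_t)-J_px_t$. Lemma 2.1(i) gives
$$L\lesssim\Lambda\int\sum_{t=1}^N\big(\omega_p(x_t;\dot x_t)+\omega_q(J_px_t;\dot y_t/\Lambda)\big).$$
The integral of the first sum is at most $\Theta_p(x)$. We estimate the integral of the second by Lemma 2.1(ii).

- If $p\le2$, then $q\ge2$ and $\Lambda=1$. Since $|J_px_t|^q=|x_t|^p$, it is $\lesssim\Theta_p(x)+\Theta_q(y)$.
- If $p>2$, then $\Lambda=N^{1/q-1/2}$, and it is at most $\Lambda^{-q}N^{1-q/2}\Theta_q(y)=\Theta_q(y)$.

*Metric mode.* Here $\zeta_t=J_p(J_qy_t+e_t/\Lambda)-J_p(J_qy_t)$. Lemma 2.1(i) gives
$$L\lesssim\Lambda\int\sum_{t=1}^N\big(\omega_p(J_qy_t;\dot x_t/\Lambda)+\omega_q(y_t;\dot y_t)\big).$$
This is the preceding expression with $(x,p)$ and $(y,q)$ exchanged. The same exchange turns $\alpha_B$ into $\alpha_M$, so the same estimates apply. □

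**Theorem 3.5.** *There is $\lambda_p>0$ with the following property. Suppose that (MSSEP) has a solution of norm at most $R$. Then, in either mode, the output of Algorithm 3.2 satisfies $\bar c^i\in C_i$, $\bar d^j\in Q_j$ and*
$$\big(\operatorname{av}_i\|\bar x-\bar c^i\|^p+\operatorname{av}_j\|A\bar x-\bar d^j\|^p\big)^{1/p}\le KRN^{-\alpha},\tag{3.5}$$
*where $K$ depends only on $p$. In particular, $\operatorname{res}(\bar x)\le KRN^{-\alpha}$. Moreover,*
$$f_i(u,\bar c^i)\le K'R^{p-1}(R+\|u\|)N^{-\alpha}\qquad\forall\,u\in C_i,\tag{3.6}$$
*and the same bound holds for $g_j(u,\bar d^j)$, $u\in Q_j$. Here $K'$ depends only on $p$, $r$ and $s$.*

*Proof.* Let $x^*$ be a solution with $\|x^*\|\le R$. For the analysis, extend the driven sequences $y^i,w^j,\eta,x,v$ to the index $N+1$, using the respective inputs
$$-\lambda e_N^i,\quad-\lambda\tilde e_N^j,\quad-\lambda(b_N-b_{N-1}),\quad\lambda\operatorname{av}_i\zeta_N^i,\quad\lambda\operatorname{av}_j\tilde\zeta_N^j.$$
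A dot denotes a forward difference, and sums over $t$ run from $1$ to $N$. Take $k_0,K_0$ valid for both exponents $p$ and $q$. For arbitrary $\hat y^i\in E_1^*$ and $\hat w^j,\hat\eta\in E_2^*$, Lemma 3.3 gives
$$\begin{aligned}
&\lambda\sum_t\langle e_t^i,\hat y^i-y_{t+1}^i\rangle+k_0\Theta_q(y^i)\le K_0\|\hat y^i\|^q,\\
&\lambda\sum_t\langle\tilde e_t^j,\hat w^j-w_{t+1}^j\rangle+k_0\Theta_q(w^j)\le K_0\|\hat w^j\|^q,\\
&\lambda\sum_t\big(\langle b_t,\hat\eta-\eta_t\rangle-\langle b_t-b_{t-1},\dot\eta_t\rangle\big)+k_0\Theta_q(\eta)\le K_0\|\hat\eta\|^q,\\
&\lambda\sum_t\big(\langle x_t-x^*,\operatorname{av}_i\nu_t^i+A^*\eta_t\rangle+\langle\dot x_t,\operatorname{av}_i\zeta_t^i\rangle\big)+k_0\Theta_p(x)\le K_0R^p,\\
&\lambda\sum_t\big(\langle v_t-Ax^*,\operatorname{av}_j\tilde\nu_t^j-\eta_t\rangle+\langle\dot v_t,\operatorname{av}_j\tilde\zeta_t^j\rangle\big)+k_0\Theta_p(v)\le K_0R^p.
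\end{aligned}$$
Average the first line over $i$ and the second over $j$, and add all five lines. The terms $\langle b_t,\eta_t\rangle$ cancel. Put
$$\Theta=\Theta_p(x)+\Theta_p(v)+\operatorname{av}_i\Theta_q(y^i)+\operatorname{av}_j\Theta_q(w^j)+\Theta_q(\eta).$$

By (A2), $f_i(c_t^i,x^*)\le0$. So (3.3) yields
$$\langle c_t^i-x^*,\nu_t^i\rangle\ge0.\tag{3.7}$$
Hence $\langle x_t-x^*,\nu_t^i\rangle\ge\langle e_t^i,y_t^i+\zeta_t^i\rangle$. The terms with indices $i$ and $t$ therefore add up to at least $\lambda$ times
$$\langle e_t^i,\hat y^i\rangle-\big(\langle e_t^i,\dot y_t^i\rangle-\langle\dot x_t,\zeta_t^i\rangle-\langle e_t^i,\zeta_t^i\rangle\big).$$
Lemma 3.4 bounds the sum of the expressions in parentheses. The terms with index $j$ are treated in the same way.

By the Cauchy–Schwarz and Hölder inequalities and Lemma 2.2,
$$\sum_t\langle b_t-b_{t-1},\dot\eta_t\rangle\le\big(\Theta_p(x)^{1/p}+\Theta_p(v)^{1/p}\big)\Theta_q(\eta)^{1/q}\le2\Theta.$$
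So the total error is at most $K_1\lambda\Lambda\Theta$, where $K_1$ depends only on $p$. Choose $\lambda_p=k_0/(2K_1)$, and let $\bar v$ be the mean of $v_1,\dots,v_N$. We obtain
$$\begin{aligned}&\lambda N\big(\operatorname{av}_i\langle\bar x-\bar c^i,\hat y^i\rangle+\operatorname{av}_j\langle\bar v-\bar d^j,\hat w^j\rangle+\langle A\bar x-\bar v,\hat\eta\rangle\big)+\frac{k_0}2\Theta\\&\qquad\le K_0\big(2R^p+\operatorname{av}_i\|\hat y^i\|^q+\operatorname{av}_j\|\hat w^j\|^q+\|\hat\eta\|^q\big).\end{aligned}$$
Optimizing over $\hat y^i$, $\hat w^j$ and $\hat\eta$ gives
$$(\lambda N)^p\big(\operatorname{av}_i\|\bar x-\bar c^i\|^p+\operatorname{av}_j\|\bar v-\bar d^j\|^p+\|A\bar x-\bar v\|^p\big)+\Theta\lesssim R^p.$$
Since $\lambda N=\lambda_pN^\alpha$, this proves (3.5). The inclusions $\bar c^i\in C_i$ and $\bar d^j\in Q_j$ follow from convexity.

For (3.6), let the constants depend also on $r$ and $s$, and drop the index $i$. The bound on $\Theta$ gives $\|x_t\|\lesssim R$ and $\|y_t\|\lesssim R^{p-1}$.

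In the Bregman mode, (3.7) reads $\langle c_t-x^*,J_px_t+y_t/\Lambda-J_pc_t\rangle\ge0$. Thus $\|c_t\|\lesssim R$, and then $\|\nu_t\|\lesssim\Lambda R^{p-1}$.

In the metric mode, $c_t=x_t+\Lambda(J_qy_t-J_q\nu_t)$, so (3.7) gives $\Lambda\|\nu_t\|^{q-1}\le\|x_t+\Lambda J_qy_t-x^*\|$. Thus $\|\nu_t\|\lesssim R^{p-1}$ and $\|c_t\|\lesssim\Lambda R$.

In both modes, (A4), (A2) and (3.3) now give
$$f(u,\bar c)\le-\frac1N\sum_tf(c_t,u)\le\frac1{N^2}\sum_t\langle c_t-u,\nu_t\rangle\lesssim\frac\Lambda NR^{p-1}(R+\|u\|).$$
The proof for $g_j$ is the same. □

## 4. Lower bounds

In this section, $E$ is a separable, infinite dimensional, uniformly convex and uniformly smooth Banach space. It suffices to consider two sets $C,Q\subseteq E$, the identity operator, and zero bifunctions.

A convex function $h\colon E\to\mathbb R$ is an *admissible kernel* if it is bounded and uniformly convex on bounded sets and $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The *$h$-projection* of $\zeta\in E^*$ onto $C$ is the unique minimizer of $h-\langle\cdot,\zeta\rangle$ on $C$. For $\zeta=\nabla h(x)$, this is the Bregman projection of $x$. The kernel $\|\cdot\|^p/p$ gives $\Pi_C$, and the kernel $\|\cdot\|^2/2$ gives the generalized projection. Both are admissible.

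**Definition 4.1.** A *method with $N$ rounds and width $M$* submits at most $M$ arbitrary queries in each of $N$ rounds, and receives their projections onto $C$ and $Q$. It then outputs a point $\hat x\in E$. The queries and the output are Borel functions of the earlier answers and of a random seed. There is no other restriction on computation or memory.

We first show that every kernel is almost a function of the norm on suitable subspaces.

**Lemma 4.2.** *Let $X$ be an infinite dimensional Banach space with $\kappa=\kappa(X)<\infty$, and let $h$ be an admissible kernel on $X$ or the norm of $X$. There is a strictly increasing convex function $\varphi\colon[0,\infty)\to\mathbb R$ with the following property. For every finite dimensional subspace $G\subseteq L_\kappa[0,1]$ and all $R,\eta>0$, there is a linear map $I\colon G\to X$ such that*
$$\tfrac12\|x\|\le\|Ix\|\le2\|x\|\quad(x\in G),\qquad|h(Ix)-\varphi(\|x\|)|\le\eta\quad(x\in G,\ \|x\|\le R).$$

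*Proof.* By Lemma 2.3, we may regard $L_\kappa[0,1]$ as a subspace of an ultrapower $X_{\mathcal U}$. The function $h$ is Lipschitz on bounded sets. So $\tilde h((x_i)_{\mathcal U})=\lim_{\mathcal U}h(x_i)$ defines a convex function on $L_\kappa[0,1]$ with the same property.

Let $\Omega$ be the pointwise closure of the functions $\tilde h\circ U$, where $U$ runs over the surjective linear isometries of $L_\kappa[0,1]$. These functions are uniformly bounded and uniformly Lipschitz on each ball. Hence $\Omega$ is compact, and the action $(U,F)\mapsto F\circ U^{-1}$ is continuous. By Lemma 2.4, some $F\in\Omega$ is invariant under all $U$.

Every unit vector $u$ that is nonzero almost everywhere lies in the orbit of the constant function $1$. Indeed, take $Ux=u\cdot(x\circ\Psi)$ with $\Psi(t)=\int_0^t|u|^\kappa$. Such vectors are dense in the unit sphere, so $F=\varphi(\|\cdot\|)$ for a convex nondecreasing $\varphi$.

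If $h$ is the norm, then $\varphi(t)=t$. Otherwise, uniform convexity on bounded sets passes from $h$ to $\tilde h$ and to all of $\Omega$. In both cases $\varphi$ is strictly increasing.

On $\Omega$, pointwise convergence is uniform on compact sets. So some $U$ satisfies $|\tilde h\circ U-F|\le\eta/2$ on the ball of radius $R$ in $G$. Lift a basis of $UG$ to obtain uniformly bounded linear maps $I_i\colon G\to X$ with $(I_ix)_{\mathcal U}=Ux$. Along $\mathcal U$ we have $\|I_ix\|\to\|x\|$ and $h(I_ix)\to\tilde h(Ux)$, uniformly on bounded subsets of $G$. A suitable $I_i$ has the required properties. □

We now construct the hard sets. Fix $\kappa\in[2,\infty)$ and integers $D>n\ge2$, and put
$$\delta=\tfrac13n^{-1/\kappa},\qquad\rho=\frac1{8n^2},\qquad\gamma=\frac{\rho^2}{12n^2}.$$
Let $V=\mathbb R^D\times\mathbb R^D$, with Euclidean norm $|\cdot|$ and closed unit ball $\mathbb B$. A *frame* consists of two orthonormal systems $(a_k)_{k\le n}$ and $(b_k)_{k\le n}$ in $\mathbb R^D$. Given a frame, define
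$$z_k=(2a_1+\dots+2a_{k-1}+a_k,\ b_k)\quad(k\le n),\qquad z_{n+1}=(2a_1+\dots+2a_n,\ 0),$$
$$\rho_k=(n+2-k)\rho,\qquad K_m=\operatorname{conv}\bigcup_{k\le m}(z_k+\rho_k\mathbb B)\quad(m\le n+1).$$
We have $\rho\le\rho_k\le1/(4n)$, so all the sets $K_m$ lie in
$$Z=\{(\sigma,\tau)\in V:|\sigma|\le3\sqrt n,\ |\tau|\le2\}.$$

Let $G=\ell_2^{D+1}\oplus_\kappa\ell_2^{D+1}$. It embeds isometrically into $L_\kappa[0,1]$, by means of independent Gaussian variables on each of two disjoint intervals. Define an affine map $Y\colon V\to G$ by
$$Y(\sigma,\tau)=\big((1,\sigma/\sqrt n),\ \delta(1,\tau)\big).$$
Then $1\le\|Yz\|\le4$ on $Z$.

Finally, call $\xi=(\xi',\xi'')\in V$ *$m$-blind* if
$$|\xi'\cdot a_k|\le\gamma|\xi'|\quad\text{and}\quad|\xi''\cdot b_k|\le\gamma|\xi''|\qquad(m\le k\le n).$$
The $m$-blind vectors form a closed set that is invariant under multiplication by scalars.

**Lemma 4.3.** *Let $\varphi$ be convex and strictly increasing on $[0,\infty)$, and put $\Phi(z)=\varphi(\|Yz\|)$. There is $\eta>0$ with the following property. If $H\colon V\to\mathbb R$ is convex and $|H-\Phi|\le\eta$ on $Z$, then, for every frame, every $m\le n$ and every $m$-blind $\xi$,*
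$$\min_{z\in K_m}\big(H(z)-\xi\cdot z\big)=\min_{z\in K_{n+1}}\big(H(z)-\xi\cdot z\big).$$

*Proof.* Both $\Phi$ and $Z$ are invariant under orthogonal maps of the two factors of $V$, so we may fix the frame. We also fix $m$.

Call $c\in K_m$ *safe* if $K_m$ and $K_{n+1}$ coincide in a neighborhood of $c$. The safe points form a relatively open subset of $K_m$ that contains the interior. A safe minimizer of a convex function on $K_m$ is also a minimizer on $K_{n+1}$.

*Step 1: a criterion for safety.* The set $K_m$ is the sum of a convex set and $\rho_m\mathbb B$. So each boundary point $c$ has a unique outer unit normal $\nu=(\nu',\nu'')$. We claim that $c$ is safe if
$$\nu\cdot(z_j-z_m)<\rho\qquad\forall\,j>m.\tag{4.1}$$
Since $\rho_m-\rho_j\ge\rho$, condition (4.1) makes the support functions of $K_m$ and $K_{n+1}$ agree near $\nu$.

Suppose that points $y_l\in K_{n+1}\setminus K_m$ converge to $c$. Let $\nu_l$ be the unit vector pointing to $y_l$ from its nearest point in $K_m$. Every cluster point of $(\nu_l)$ is a unit normal at $c$, so $\nu_l\to\nu$. But $\nu_l\cdot y_l$ exceeds the support function of $K_m$ at $\nu_l$. This contradiction proves the claim.

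*Step 2: minimizers for the model kernel are safe.* Let $t\ge0$, let $\xi$ be $m$-blind with $(t,\xi)\ne(0,0)$, and let $c=(\sigma,\tau)$ minimize $t\Phi(z)-\xi\cdot z$ on $K_m$. We may assume that $c$ is a boundary point, with normal $\nu$. We have
$$\|Y(\sigma,\tau)\|^\kappa=(1+|\sigma|^2/n)^{\kappa/2}+\delta^\kappa(1+|\tau|^2)^{\kappa/2},$$
and on $Z$,
$$\delta^\kappa(1+|\tau|^2)^{\kappa/2-1}\le\frac1n\le\frac1n(1+|\sigma|^2/n)^{\kappa/2-1}.$$
The subgradients of $\varphi$ at positive arguments are positive. So, by the chain rule, the optimality condition has the form
$$\xi=(W\sigma,W'\tau)+\beta\nu,\qquad\beta\ge0.\tag{4.2}$$
Here $W\ge W'>0$ if $t>0$, while $W=W'=0$ and $\beta>0$ if $t=0$.

Since $c$ maximizes $\nu\cdot z$ on $K_m$, we can write $c=\sum_{k\le m}\theta_kz_k+\bar\rho\nu$ with convex weights $\theta_k$ and $\bar\rho\ge\rho$. Put $\theta_k=0$ for $k>m$. For $m\le k\le n$, (4.2) gives
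$$(\beta+\bar\rho W)\,\nu'\cdot a_k=\xi'\cdot a_k-W\theta_k,\qquad(\beta+\bar\rho W')\,\nu''\cdot b_k=\xi''\cdot b_k-W'\theta_k.$$
It also gives
$$|\xi'|\le\frac{3\sqrt n}\rho(\beta+\bar\rho W),\qquad|\xi''|\le\frac{3\sqrt n}\rho(\beta+\bar\rho W').$$
Put $\epsilon=3\sqrt n\,\gamma/\rho$. Since $\xi$ is $m$-blind, for $m\le k\le n$ we get
$$\Big|\nu'\cdot a_k+\frac{W\theta_k}{\beta+\bar\rho W}\Big|\le\epsilon,\qquad\Big|\nu''\cdot b_k+\frac{W'\theta_k}{\beta+\bar\rho W'}\Big|\le\epsilon.$$
The first fraction is at least the second, because $W\ge W'$. Hence, for $j>m$,
$$\nu\cdot(z_j-z_m)\le\nu'\cdot a_m-\nu''\cdot b_m+2\sum_{k=m+1}^n\big(|\nu'\cdot a_k|+|\nu''\cdot b_k|\big)<4n\epsilon\le\rho.$$
By Step 1, $c$ is safe.

*Step 3: perturbation.* Suppose that no $\eta$ works. Then there are convex functions $H_l\to\Phi$ uniformly on $Z$, $m$-blind vectors $\xi_l$, and unsafe minimizers $c_l$ of $H_l(z)-\xi_l\cdot z$ on $K_m$. Passing to a subsequence, we have
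$$c_l\to c,\qquad\frac{(1,\xi_l)}{1+|\xi_l|}\to(t,\xi)\ne(0,0).$$
The vector $\xi$ is $m$-blind, and $c$ minimizes $t\Phi(z)-\xi\cdot z$ on $K_m$. By Step 2, $c$ is safe. So $c_l$ is safe for large $l$, a contradiction. □

**Theorem 4.4.** *Let $E$ be separable, infinite dimensional, uniformly convex and uniformly smooth. Let $R>0$ and $N,M\ge1$. Consider a method with $N$ rounds and width $M$ that uses either*

(i) *$h$-projections for a fixed admissible kernel $h$, in which case put $\kappa=\kappa(E)$; or*

(ii) *metric projections, in which case put $\kappa=\kappa(E^*)$.*

*Then there are closed convex sets $C,Q\subseteq E$, with a common point of norm at most $R$, such that with probability at least $1/2$,*
$$\max\{\operatorname{dist}(\hat x,C),\operatorname{dist}(\hat x,Q)\}>\frac R{384}(N+1)^{-1/2-1/\kappa}.$$

*Proof.* Put $n=N+1$. The right side above equals $\varepsilon=R\delta/(128\sqrt n)$. Choose $D$ so large that
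$$\frac{2n(NM+1)}{\gamma^2(D-n)}\le\frac12.\tag{4.3}$$
In each case we shall define a set $Q$ that does not depend on the frame, a set $C$, and sets $C^{(m)}$, $m\le N$, that depend only on $(a_k,b_k)_{k\le m}$. We shall also attach a vector of $V$, called the *shadow*, to each query and each output. The shadow is a continuous function of the query or output and does not depend on the frame. We shall verify two properties.

(a) A query with an $m$-blind shadow has the same projection onto $C$ as onto $C^{(m)}$.

(b) An output with an $n$-blind shadow has distance greater than $\varepsilon$ from $C$ or from $Q$.

*These properties imply the theorem.* Choose the two orthonormal systems uniformly at random, independently of each other and of the seed. Consider the simulated run in which $C$ is replaced by $C^{(m)}$ in round $m$. Regard the output as a single query in round $n$.

The queries of round $m$ depend only on the seed and on $(a_k,b_k)_{k<m}$. Given these data, each $a_k$ and each $b_k$ with $k\ge m$ is uniform on the unit sphere of a subspace of dimension at least $D-n$. By Chebyshev's inequality, each of the at most $2n$ conditions for $m$-blindness fails with probability at most $1/(\gamma^2(D-n))$.

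By (4.3), with probability at least $1/2$, every shadow in every round $m$ is $m$-blind. On this event, (a) shows by induction that the simulated run is the true run, and (b) gives the required inequality. By Fubini's theorem, some fixed frame gives probability at least $1/2$ over the seed.

*Case (i).* Take $\varphi$ from Lemma 4.2 for $X=E$. Take $\eta$ from Lemma 4.3 for the function $t\mapsto\varphi(Rt/8)$. Then take $I\colon G\to E$ from Lemma 4.2. Put $T=(R/8)\,IY$ and
$$C=T(K_{n+1}),\qquad C^{(m)}=T(K_m),\qquad Q=T(\mathbb R^D\times\{0\}).$$
The point $Tz_{n+1}$ lies in $C\cap Q$ and has norm at most $R$.

The shadow of a query $\zeta\in E^*$ is the gradient of the affine function $z\mapsto\langle Tz,\zeta\rangle$. If it is $m$-blind, Lemma 4.3 with $H=h\circ T$ shows that $h-\langle\cdot,\zeta\rangle$ has the same minimum on $C^{(m)}$ and on $C$. Since $C^{(m)}\subseteq C$ and the minimizer is unique, (a) follows.

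The shadow of an output $\hat x$ is the vector $\hat z=(\hat\sigma,\hat\tau)$ for which $T\hat z$ is the point of $T(V)$ nearest to $\hat x$. Suppose that $\hat x$ is within $\varepsilon$ of $Q$ and of some $Tz$, where $z=(\sigma,\tau)\in K_{n+1}$. Then $Tz$ is within $2\varepsilon$ of $Q$ and of $T\hat z$. For any two points of $V$,
$$\|T(\sigma_1,\tau_1)-T(\sigma_2,\tau_2)\|\ge\frac R{16}\max\Big\{\frac{|\sigma_1-\sigma_2|}{\sqrt n},\ \delta|\tau_1-\tau_2|\Big\}.$$
Hence $|\tau|\le1/(4\sqrt n)$ and $|\hat\sigma-\sigma|\le1/4$.

Write $z=\sum_{k\le n+1}\theta_kz_k+w$ with convex weights $\theta_k$ and $|w|\le1/(4n)$. Then
$$\sum_{k\le n}\theta_k\le\sqrt n\,\Big|\sum_{k\le n}\theta_kb_k\Big|\le\sqrt n\,(|\tau|+|w|)\le\frac12.$$
So $\sigma\cdot a_n\ge2\theta_{n+1}-|w|\ge3/4$, and therefore $\hat\sigma\cdot a_n\ge1/2$. Since $\gamma|\hat\sigma|\le4\gamma\sqrt n<1/2$, the vector $\hat z$ is not $n$-blind. This proves (b).

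*Case (ii).* Apply Lemma 4.3 with $\varphi(t)=t$. Then apply Lemma 4.2 to the norm of $X=E^*$, with radius $4$. Put $T=IY$, so that $\|Tz\|\le8$ on $Z$. With $\varepsilon_0=R\delta/(4\sqrt n)=32\varepsilon$, define
$$C^{(m)}=\{x\in E:\langle x,Tz\rangle\ge\varepsilon_0\ \ \forall\,z\in K_m\},\qquad C=C^{(n)},$$
$$Q=\{x\in E:\langle x,T(\sigma,0)\rangle=0\ \ \forall\,\sigma\in\mathbb R^D\}.$$

Let $\bar b=n^{-1/2}\sum_kb_k$. The functional $((\sigma_0,\sigma),(\tau_0,\tau))\mapsto\tau\cdot\bar b$ has norm one on $G$. By the Hahn–Banach theorem and reflexivity, there is $x^*\in E$ with $\|x^*\|\le R$ and
$$\langle x^*,T(\sigma,\tau)\rangle=\tfrac12R\delta\,\tau\cdot\bar b.$$
On $K_n$ we have $\tau\cdot\bar b\ge n^{-1/2}-1/(4n)\ge1/(2\sqrt n)$. Thus $x^*\in C\cap Q$.

The shadow of a query or output $x$ is the gradient $\xi$ of $z\mapsto\langle x,Tz\rangle$. For $t>0$, the minimax theorem gives
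$$\begin{aligned}\operatorname{dist}(x,C^{(m)})\le t&\iff\max_{\|d\|\le t}\min_{z\in K_m}\langle x+d,Tz\rangle\ge\varepsilon_0\\&\iff\min_{z\in K_m}\big(t\|Tz\|+\langle x,Tz\rangle\big)\ge\varepsilon_0.\end{aligned}$$
Suppose that $\xi$ is $m$-blind. By Lemma 4.3, applied to $H=\|T\cdot\|$ and the vector $-\xi/t$, the last minimum is unchanged when $K_m$ is replaced by $K_n$. So $\operatorname{dist}(x,C^{(m)})=\operatorname{dist}(x,C)$. Since $C\subseteq C^{(m)}$ and nearest points are unique, (a) follows.

Finally, suppose that $\hat x$ has an $n$-blind shadow $\xi$ and is within $\varepsilon$ of both sets. Write $z_n=(\sigma_n,b_n)$, and let $z$ minimize $\xi\cdot z$ on $z_n+\rho_n\mathbb B\subseteq K_n$. Since $\gamma\le\rho_n$,
$$\varepsilon_0-8\varepsilon\le\langle\hat x,Tz\rangle=\langle\hat x,T(\sigma_n,0)\rangle+\xi''\cdot b_n-\rho_n|\xi|\le8\varepsilon.$$
This contradicts $\varepsilon_0=32\varepsilon$, and (b) follows. □

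Say that a method *guarantees* the residual $\varepsilon$ if $\operatorname{res}(\hat x)\le\varepsilon$ with probability greater than $1/2$ on every instance of (MSSFP) that has a solution of norm at most $R$.

**Corollary 4.5.** *Let $E_1=E_2=L_p(\mu)$ be separable and infinite dimensional, and fix $r,s\ge1$. Consider methods with $N$ rounds and bounded width, which may also apply $A$ and $A^*$. Up to constants depending only on $p$, the best residual that can be guaranteed is $RN^{-\alpha_B}$ with the Bregman projections $\Pi$ and $RN^{-\alpha_M}$ with metric projections. No other fixed admissible kernel gives a better order than $RN^{-\alpha_B}$.*

*Proof.* The upper bounds are Theorem 3.5 with zero bifunctions. For the lower bounds, apply Theorem 4.4 with $A$ the identity, all $C_i=C$ and all $Q_j=Q$. Here $\kappa(L_p)=\max\{p,2\}$ and $\kappa(L_p^*)=\max\{q,2\}$. □

## 5. Illustrations

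The following examples are consequences of the proofs above, not numerical experiments. We take $R=1$.

**Example 5.1.** In $L_p[0,1]$ or $\ell_p$ with $p>2$, the number of rounds needed to guarantee the residual $\varepsilon$ has order $\varepsilon^{-2p/(p+2)}$ with Bregman projections and $\varepsilon^{-1}$ with metric projections. The first exponent is $4/3$ for $p=4$ and $5/3$ for $p=10$, and it tends to $2$ as $p\to\infty$. In $L_{4/3}[0,1]$ the comparison is reversed: metric projections need order $\varepsilon^{-4/3}$ rounds, and Bregman projections need order $\varepsilon^{-1}$.

**Example 5.2.** Let $p>2$ and $E=\ell_p\oplus_2\ell_q$. Then $\kappa(E)=\kappa(E^*)=p$. So neither kind of projection, used alone, guarantees a better order than $N^{-1/2-1/p}$. Cotype is an isomorphic invariant, so this remains true for every equivalent uniformly convex and uniformly smooth norm.

**Example 5.3.** Let $p>2$ and $E=\ell_2\oplus_p\ell_2$, with the kernel $\|\cdot\|^p/p$. This space contains $G$ isometrically for $\kappa=p$, and the kernel is already a function of the norm. So the proof of Theorem 4.4(i) applies without Lemma 4.2 and gives a lower bound of order $N^{-1/2-1/p}$. Thus the Bregman projections $\Pi$ can lose the Hilbert space rate even in a space isomorphic to $\ell_2$.

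## 6. Conclusions

We have determined the optimal worst-case rates for multiple-sets split feasibility problems in separable infinite dimensional $L_p$ under Bregman and under metric projections. The Hilbert space rate is always attainable with ordinary projections, provided that metric projections are used for $p>2$ and Bregman projections for $p<2$. The opposite choice costs a factor $N^{|1/2-1/p|}$, even for randomized parallel methods.

The upper bounds extend to monotone split equilibrium problems through resolvents. They bound residuals and gaps, and do not assert norm convergence of the iterates. Outside $L_p$ we have proved only lower bounds, and we do not know in which other spaces they are sharp.
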